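# What Residual Checks Certify in Kernel Tests of Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The SplitKCI test of conditional independence chooses its number of test points by a heuristic: a test size is accepted if, at that size, the residuals of at least one of two regressions pass a kernel goodness-of-fit check. We determine what one round of this heuristic guarantees when each fitted regression is checked separately. Our results are asymptotic and worst-case over regressions that converge in RKHS norm, with a non-degenerate null statistic and a single kernel on the conditioning variable. For continuous $L^2$-universal kernels, the heuristic is valid if and only if the RKHS is closed under multiplication. It is therefore valid for Matérn kernels and invalid for the Gaussian kernel. With the Gaussian kernel in a fixed dimension, a check on $N$ points certifies exactly order $(N\log N)^{3/4}$ test points. The exponent falls from $3/4$ to $1/2$ as the dimension passes through the scale $\log N$. Either of two small changes to the heuristic restores order $N$ for every bounded kernel.

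## 1. Introduction

Regression-based tests of conditional independence (CI) decide whether $A\perp\!\!\!\perp B\mid C$ by predicting features of $A$ and $B$ from $C$ and correlating the residuals. The Kernel-based Conditional Independence test (KCI; Zhang et al., 2011) does so with features in a reproducing kernel Hilbert space (RKHS). Regression errors also correlate the residuals, and a large enough test set will detect this. Given fitted regressions, one therefore needs to know how many test points they can support.

Pogodin et al. (2024) give two answers for KCI and their variant, SplitKCI. The first is a theorem: the wild bootstrap is valid on $n$ test points if the training size dominates $n^{(\beta+p)/(\beta-1)}$. The smoothness $\beta$ and spectral decay $p$ are rarely known, so their method uses a second answer, a heuristic. The residuals of each regression are tested for covariance with kernel features of $C$, and a test size is accepted unless both of these checks reject. They evaluate this rule empirically, with Gaussian kernels.

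We ask how far this heuristic can be turned into a theorem. Suppose the check is passed on $N$ held-out points, and all we know about the regressions is that they converge in RKHS norm. We find the largest order $n^*(N)$ of test size at which the level is then guaranteed. The heuristic presumes that $n^*(N)\asymp N$. The actual answer depends on the kernel on $C$:

| Kernel on $C\in\mathbb R^d$ | Law of $C$ | $n^*(N)$ |
|---|---|---|
| any bounded kernel | arbitrary | at least $\sqrt N$ |
| Matérn, $d$ fixed | arbitrary | $\asymp N$ |
| Euclidean Laplace, any $d$ | arbitrary | between $N/2$ and $N$ |
| Gaussian, $d$ fixed | arbitrary | $\asymp (N\log N)^{3/4}$ |
| Gaussian, unit bandwidth, $d=1$ | $\mathcal N(0,1)$ | $N^{0.763\ldots+o(1)}$ |
| Gaussian, $d/\log N\to\kappa\in(0,\infty)$ | arbitrary | $N^{\theta(\kappa)+o(1)}$, with $\frac12<\theta(\kappa)<\frac34$ |
| Gaussian, $d/\log N\to\infty$ | arbitrary | $N^{1/2+o(1)}$ |

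For the named kernels, test sizes of larger order admit null examples in which one regression passes its check as often as an exact regression would, while the Type I error tends to one.

The cause is simple. The check integrates a regression error against *one* RKHS function. The bias of the CI statistic integrates the same error against a *product* of two: a test function and the error of the other regression. For the Gaussian kernel such products can leave the RKHS, and our exponents measure by how much.

**Terminology.** The null $\mathfrak H_0$ is $A\perp\!\!\!\perp B\mid C$, and the level $\alpha\in(0,1)$ is fixed. We reserve *test* for the CI test, which uses $n$ points, and *check* for the residual diagnostic, which uses $N$ points. The *design* is the law of $C$. The symbols $\lesssim$ and $\asymp$ hide constant factors.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 characterises the kernels for which the heuristic is valid. Section 5 treats the Gaussian kernel, Section 6 gives the two repairs, and Section 7 discusses limitations. Full proofs are in Appendix A.

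## 2. Related work

Without restrictions on the null, a CI test with uniform level has no power (Shah and Peters, 2020), and one with pointwise level cannot be consistent against every alternative (Sutherland, 2026). Level guarantees for regression-based tests therefore assume accurate regressions. Typically the product of the two errors must be $o(n^{-1/2})$ (Shah and Peters, 2020; Lundborg et al., 2022; Bergen et al., 2026). He et al. (2025) bound the Type I error of KCI in terms of regression errors, and show that the kernel on $C$ affects both level and power. Undersmoothing and double cross-fitting weaken the product condition for particular estimators (McGrath and Mukherjee, 2022; McClean et al., 2024). Our positive results assume no rate: passing the check takes its place.

A second line of work examines this bias from data. Liu et al. (2023) give assumption-lean tests that can refute the product condition, and stress that passing them is not evidence for it. The check studied here is a kernel conditional moment test (Muandet et al., 2020). We know of no earlier result on how large a CI test it justifies.

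Bounding a bias by a kernel discrepancy times an RKHS norm is the principle behind kernel balancing (Kallus, 2020; Hirshberg and Wager, 2021). The sufficiency half of Theorem 4 and our second repair apply this principle. Our main contributions are the converse and the sharp rates.

Kernel tests are known to lose power in high dimension (Ramdas et al., 2015). The effect in Theorem 8 is different: it compares two kernel statistics on the same data, and it is absent for the Laplace kernel.

## 3. Kernel tests and residual checks

### 3.1 The test and the heuristic

Let $k_A,k_B,k$ be measurable kernels for $A,B,C$, bounded by one, with separable RKHSs and feature maps $\phi_A,\phi_B,\phi$. Write $\mathcal H$ for the RKHS of $k$. For a design $P$, let $T_Pf=\mathbb E_P[f(C)\phi(C)]$, so that $\langle T_Pf,g\rangle=\mathbb E_P[fg]$. Unmarked norms are RKHS or Hilbert–Schmidt norms, and $|f(c)|\le\|f\|$ for $f\in\mathcal H$.

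The conditional mean embedding (CME) of $A$ is $\mu_A(c)=\mathbb E[\phi_A(A)\mid C=c]$. SplitKCI uses two fits $\hat\mu_A^1,\hat\mu_A^2$ of it, and two fits of $\mu_B$. KCI is the case in which the two fits coincide. We condition on the training data, so the fits are deterministic, and we put $\hat\mu_A^0=\mu_A$ and $\hat\mu_B^0=\mu_B$. For $i=0,1,2$ define
$$
\delta_A^i=\mu_A-\hat\mu_A^i,\qquad r_A^i=\phi_A(A)-\hat\mu_A^i(C),\qquad Y_A^i=r_A^i\otimes\phi(C),
$$
and likewise for $B$. Let $X^i=r_A^i\otimes\phi(C)\otimes r_B^i$. If $\delta(c)=\Delta\phi(c)$ for a Hilbert–Schmidt operator $\Delta$, the RKHS norm of $\delta$ is $\|\delta\|=\|\Delta\|_{\rm HS}$.

Given $n$ i.i.d. copies of a Hilbert-valued pair $(Z,Z')$ and signs $q\in\{\pm1\}^n$, put
$$
S(Z,q)=\frac1{\sqrt n}\sum_{l=1}^n q_lZ_l,\qquad V(q)=\langle S(Z,q),S(Z',q)\rangle .
$$
The *wild bootstrap on $(Z,Z')$* rejects if $\Pr_q\{V(q)\ge V(\mathbf 1)\}\le\alpha$, where $q$ is uniform.

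The CI test is the wild bootstrap on $(X^1,X^2)$ with $n$ points. This is the V-statistic version analysed by Pogodin et al. (2024). The check of $\hat\mu_A^i$ is the wild bootstrap on $(Y_A^i,Y_A^i)$, and all checks use the same $N$ points. A regression *passes* if neither of its fits is rejected. The heuristic *accepts* if at least one regression passes.

Both samples are independent of the training data, but they may overlap each other. The original heuristic takes $n=N$ and averages over several rounds. We analyse one round.

The means that drive the check and, under $\mathfrak H_0$, the test are
$$
\Gamma_A^i=\mathbb EY_A^i=\mathbb E[\delta_A^i(C)\otimes\phi(C)],\qquad
D^i=\mathbb EX^i=\mathbb E[\delta_A^i(C)\otimes\phi(C)\otimes\delta_B^i(C)].
$$

### 3.2 Certified test sizes

**Definition 1 (Regular sequence).** For each $N$, take a null distribution, kernels $k_A,k_B$, and four fits. The sequence is *regular* if

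- (R1) all four errors $\|\delta_A^i\|,\|\delta_B^i\|$ tend to zero;
- (R2) $\liminf\mathbb E\langle X^0,\tilde X^0\rangle^2>0$, where $\tilde X^0$ is an independent copy of $X^0$.

Condition (R1) asks for the mode of convergence used by Pogodin et al. (2024), without a rate. Condition (R2) says that the null distribution with exact CMEs does not collapse to a point.

**Definition 2 (Certification).** Let $\mathcal P$ be a set of designs. A test size $n=n(N)\to\infty$ is *certified over $\mathcal P$* if the Type I error tends to $\alpha$ along every regular sequence with designs in $\mathcal P$ and $\liminf\Pr(\text{accept})>0$.

Our counterexamples are all *binary nulls*. Given a design $P$ and $f,g\in\mathcal H$ of norm at most $1/2$, draw $C\sim P$. Then draw conditionally independent signs $A,B$ with $\mathbb E[A\mid C]=f(C)$ and $\mathbb E[B\mid C]=g(C)$. We use the features $\phi_A(a)=a$ and $\phi_B(b)=b$, which determine the law of a sign. The CMEs are then $f$ and $g$, so both regressions are well specified. Since $|r_A^0|,|r_B^0|\ge1/2$, condition (R2) holds whenever $\mathbb E\,k(C,\tilde C)^2$ is bounded away from zero.

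## 4. When is the heuristic valid?

### 4.1 Reduction to an extremal problem

Define
$$
\omega_{\mathcal P}(\varepsilon)=\sup\big\{|\mathbb E_P[fgh]|:\ P\in\mathcal P,\ \|f\|,\|g\|,\|h\|\le1,\ \|T_Pf\|\le\varepsilon\big\},
\qquad
n^*_{\mathcal P}(N)=\omega_{\mathcal P}(N^{-1/2})^{-2}. \tag{1}
$$
Here $f$ stands for the error that is checked, $g$ for the other error, and $h$ for the test function. The supremum over $h$ equals $\|\mathbb E_P[fg\,\phi]\|$. We omit the subscript when $\mathcal P$ contains all designs.

**Theorem 3 (Certified test size).**

(i) For every kernel and every $\mathcal P$, both of which may depend on $N$, we have $n^*_{\mathcal P}(N)\ge\sqrt N$. Every $n=O(n^*_{\mathcal P}(N))$ is certified over $\mathcal P$.

(ii) Assume one of the following:

- (a) $k$ is fixed and $\mathcal P$ consists of one fixed design;
- (b) $k$ is a continuous translation-invariant kernel on $\mathbb R^d$ with $k(c,c)=1$ that vanishes at infinity, and $\mathcal P$ contains all designs. Here $k$ and $d$ may depend on $N$.

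If $n/n^*_{\mathcal P}(N)$ is unbounded, then $n$ is not certified. Indeed, there is a regular sequence of binary nulls with $\liminf\Pr(\text{accept})\ge1-\alpha$ for which the Type I errors of KCI and SplitKCI have limit superior one.

*Proof idea.* A fit passes with non-vanishing probability only if $N\|\Gamma\|^2$ stays bounded, and the test is calibrated if $n\|D\|^2\to0$. Expanding the errors in coordinates reduces the comparison of these quantities to (1). See Appendices A.1 and A.2.

In case (b), a point mass at $c$ with $f=\varepsilon\phi(c)$ and $g=h=\phi(c)$ shows that $n^*(N)\le N$.

### 4.2 The algebra criterion

Call $\mathcal H$ an *algebra* if $gh\in\mathcal H$ for all $g,h\in\mathcal H$.

**Theorem 4 (Validity of the heuristic).** Let $k$ be a fixed continuous kernel on a separable metric space.

(i) If $\mathcal H$ is an algebra, then $n=N$ is certified over all designs.

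(ii) Suppose $\mathcal H$ is not an algebra. Let $P$ be any design of full support such that $\mathcal H$ is dense in $L^2(P)$. Then $n=N$ is not certified over $\{P\}$.

The failure in (ii) occurs for one fixed binary null with design $P$, and with kernel ridge regression. For suitable ridge parameters, training sizes and test sizes $n=N\to\infty$, all fits converge in RKHS norm in probability, the heuristic accepts with probability at least $1-\alpha-o(1)$, and KCI and SplitKCI reject with probability tending to one.

*Proof idea.* In an algebra, $\mathbb E[fgh]=\langle T_Pf,gh\rangle$, so the check controls the bias. Otherwise the ridge approximations to some product $gh$ have unbounded norm, and the uniform boundedness principle yields a single bad pair of CMEs. See Appendix A.3.

A Matérn RKHS on $\mathbb R^d$ is a Sobolev space of order above $d/2$, hence an algebra (Strichartz, 1967). The Gaussian RKHS is not: by (3) below, it does not contain $k(0,\cdot)^2$. For one Matérn kernel the constant is free of the dimension.

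**Proposition 5 (Laplace kernel).** For $k(c,c')=e^{-|c-c'|}$, with $|\cdot|$ the Euclidean norm, $N/2\le n^*(N)\le N$ in every dimension.

## 5. The Gaussian kernel

In this section $k(c,c')=e^{-|c-c'|^2/2}$ on $\mathbb R^d$. We write $\omega_d$ and $n_d^*$ for the quantities in (1) over all designs. Rescaling $C$ shows that they are the same for every bandwidth. By Theorem 3, a test size is certified over all designs if and only if it is $O(n_d^*(N))$.

### 5.1 Fixed dimension

**Theorem 6 (Exact order).** For each fixed $d\ge1$,
$$
n_d^*(N)\asymp(N\log N)^{3/4}\qquad\text{as }N\to\infty.
$$
Moreover, $n_d^*(N)\ge3^{-3d/4}N^{3/4}$ for all $d$ and $N$.

*Proof idea.* Ignore powers of $W$. A unit-norm error at frequency $W$ has amplitude $e^{-W^2/4}$. The check pairs it with a function of the same frequency and sees $e^{-W^2/2}$. The test can pair it with two functions at frequency $W/2$, each of amplitude $e^{-W^2/16}$, and sees $e^{-3W^2/8}$. The ratio of exponents is $3/4$. A Schur test in the Fourier domain shows that no design does worse. See Appendix A.4.

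The extremal design spreads out slowly with $N$. A fixed normal design already has nearly the same exponent.

**Theorem 7 (Normal design).** Let $d=1$, $P=\mathcal N(0,\sigma^2)$ and $t=(1+4\sigma^2)^{-1/2}$. Then, as $N\to\infty$,
$$
N^{\vartheta_\sigma}\lesssim n^*_{\{P\}}(N)\lesssim N^{\vartheta_\sigma}\log^2N,
\qquad
\vartheta_\sigma=1-\frac{\operatorname{artanh}(t/2)}{2\operatorname{artanh}t}.
$$

The proof is in Appendix A.5. The exponent lies in $(3/4,1)$ and tends to $3/4$ as $\sigma\to\infty$. When the bandwidth equals the standard deviation, it is $\vartheta_1=0.763\ldots$

### 5.2 Growing dimension

**Theorem 8 (Transition at $d\asymp\log N$).** There is a continuous, strictly decreasing function $\theta:[0,\infty]\to[\frac12,\frac34]$, convex on $[0,\infty)$, with $\theta(0)=\frac34$ and $\theta(\infty)=\frac12$, such that
$$
n_d^*(N)=N^{\theta(\kappa)+o(1)}\qquad\text{whenever } d\ge1\text{ and } d/\log N\to\kappa .
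$$
For $2\le\kappa<\infty$,
$$
\frac1{8\log(5+4\kappa)}\le\theta(\kappa)-\frac12\le\frac{\log25}{\log\lfloor\kappa\rfloor}.
$$
If $d\ge\sqrt N$, then $n_d^*(N)\asymp\sqrt N$.

By Theorem 3(i), no bounded kernel certifies a smaller order than $\sqrt N$. In high dimension the Gaussian kernel is thus as bad for the heuristic as a kernel can be, while the Laplace kernel loses at most a factor of two.

*Proof idea.* The average feature of the $d$ coordinate vectors is within $d^{-1/2}$ of a multiple of $\phi(0)$. This near-dependence hides an error from the check, but it does not hold for products of RKHS functions. Tensor powers of the example give the upper bound on $\theta$, and the three-circles theorem in a complex bandwidth gives the lower bound. See Appendix A.6.

## 6. Repairing the heuristic

**Proposition 9.** For every kernel $k$, which may depend on $N$, either of the following changes certifies all $n=O(N)$ over all designs:

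1. accept only if *both* regressions pass;
2. keep the acceptance rule, but run the checks with the kernel $k^2$ in place of $k$.

Conversely, suppose that $k(c,c)=1$ for some $c$. Take any diagnostic that sees only the fits of $\mu_A$ and $N$ pairs $(A,C)$, and passes exact fits with probability bounded away from zero. A rule that accepts whenever this diagnostic passes certifies no $n$ with $n/N$ unbounded.

The proof is in Appendix A.7. For the Gaussian kernel, the second repair divides the bandwidth of the check by $\sqrt2$. It preserves a useful feature of the original rule, that one good regression is enough, and it is optimal in order among rules of that kind.

## 7. Discussion

The splitting heuristic can replace a rate assumption exactly when the RKHS on $C$ is an algebra. For the Gaussian kernel it overstates the safe test size by a polynomial factor, even for a normal design in one dimension. Both repairs have essentially the same cost as the original rule.

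These are worst-case statements. They contradict neither the theorems nor the experiments of Pogodin et al. (2024). The ridge parameters in Theorem 4(ii) are chosen to make the heuristic fail, and they are not the rate-optimal ones. By Proposition 9, failure requires a regression that does not pass its own check. The risk therefore arises when the two regressions differ greatly in quality, as may happen with auxiliary data.

We checked the two fits of a regression separately. One could instead run a single check on $(Y_A^1,Y_A^2)$. Our counterexamples also apply to this variant, by Lemma 10(a). Our positive results do not, since two errors of opposite sign make its statistic negative.

We have not analysed different kernels for the regressions and the test, or repeated re-splitting of one dataset. We ran no experiments, and the size of these effects in small samples remains to be measured. A closed form for $\theta(\kappa)$ is also open.

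## Appendix A. Proofs

Three facts are used repeatedly. Suppose $\|f\|\le1$ and $\|T_Pf\|\le\varepsilon$, and let $d\nu=f\,dP$. Then, for $\|g\|,\|h\|\le1$,
$$
\iint k\,d\nu\,d\nu=\|T_Pf\|^2\le\varepsilon^2,\qquad
\Big(\int d|\nu|\Big)^2\le\varepsilon,\qquad
\Big|\int gh\,d\nu\Big|^2\le\iint k^2\,d\nu\,d\nu. \tag{2}
$$
The second holds because $\mathbb E f^2=\langle f,T_Pf\rangle$. The third bounds the operator norm of $\int\phi\otimes\phi\,d\nu$ by its Hilbert–Schmidt norm.

### A.1 Wild bootstrap

For a fixed distribution, consistency of the wild bootstrap is classical (Dehling and Mikosch, 1994; Chwialkowski et al., 2014). We need a version for triangular arrays. It uses the inequality of Carbery and Wright (2001): a non-zero polynomial $Q$ of degree at most two in independent Gaussians satisfies $\Pr\{|Q|\le\eta(\mathbb EQ^2)^{1/2}\}\le K\sqrt\eta$, with $K$ an absolute constant.

**Lemma 10.** Let $Z^0,Z^1,Z^2$ be random elements of a separable Hilbert space, with norms at most a constant $M$. The space and the joint law may vary along a sequence of sample sizes $n\to\infty$.

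(a) Suppose that $\mathbb EZ^0=0$, that $\liminf\mathbb E\langle Z^0,\tilde Z^0\rangle^2>0$, and that
$$
\mathbb E\|Z^i-Z^0\|^2+n\|\mathbb EZ^i\|^2\to0\qquad(i=1,2).
$$
Then the wild bootstraps on $(Z^1,Z^2)$ and on $(Z^0,Z^0)$ agree with probability tending to one, and they reject with probability tending to $\alpha$.

(b) Suppose that $n\|\mathbb EZ^1\|^2\to\infty$ and $\|\mathbb EZ^2-\mathbb EZ^1\|=o(\|\mathbb EZ^1\|)$. Then the wild bootstrap on $(Z^1,Z^2)$ rejects with probability tending to one.

*Proof.* (a) Let $\Sigma=\mathbb E[Z^0\otimes Z^0]$, let $\hat\Sigma$ be its empirical version, and let $G\sim\mathcal N(0,\Sigma)$. It suffices to argue along subsequences. Since $\mathbb E\|G\|^2\le M^2$, we may assume that $\|G\|^2$ converges in law, with limiting distribution function $H$. The variance $\operatorname{Var}\|G\|^2=2\,\mathbb E\langle Z^0,\tilde Z^0\rangle^2$ is bounded below. The Carbery–Wright inequality, applied to finite-dimensional truncations of $\|G\|^2-x$, therefore shows that $H$ is continuous.

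Fix $F\in C_c^\infty(\mathbb R)$ and put $\Psi(x)=F(\|x\|^2)$. The first three derivatives of $\Psi$ have bounds that depend only on $F$. Replace the summands one at a time by Gaussians with the same covariance, as in Lindeberg's argument. This gives
$$
\mathbb E\Psi(S(Z^0,\mathbf 1))=\mathbb E\Psi(G)+O(n^{-1/2}),\qquad
\mathbb E_q\Psi(S(Z^0,q))=\mathbb E[\Psi(\hat G)\mid\hat\Sigma]+O(n^{-1/2}),
$$
where $\hat G\sim\mathcal N(0,\hat\Sigma)$ given the data.

The Hessian of $\Psi$ is $2F'I+4F''\,x\otimes x$, and it vanishes outside a ball. Interpolating linearly between the two covariances gives
$$
\big|\mathbb E[\Psi(\hat G)\mid\hat\Sigma]-\mathbb E\Psi(G)\big|\lesssim|\operatorname{tr}(\hat\Sigma-\Sigma)|+\|\hat\Sigma-\Sigma\|_{\rm HS}=O_p(n^{-1/2}).
$$
So $V^0=\|S(Z^0,\mathbf 1)\|^2$ converges in law to $H$, and its bootstrap law converges weakly to $H$ in probability.

By assumption, $\mathbb E\|S(Z^i,q)-S(Z^0,q)\|^2\to0$, both for $q=\mathbf 1$ and for uniform $q$. Hence the statistic on $(Z^1,Z^2)$ is $V^0+o_p(1)$, and its bootstrap law has the same limit $H$. As $H$ is continuous, both bootstrap distribution functions converge uniformly in probability. Both $p$-values thus equal $1-H(V^0)+o_p(1)$, and $H(V^0)$ is asymptotically uniform.

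(b) We have $S(Z^i,\mathbf 1)=\sqrt n\,\mathbb EZ^i+O_p(1)$, so $V(\mathbf 1)=n\|\mathbb EZ^1\|^2(1+o_p(1))$. Also $\mathbb E_q|V(q)|\le M^2$. By Markov's inequality, the $p$-value tends to zero in probability. ∎

Along a regular sequence, $X^i-X^0$ and $Y_A^i-Y_A^0$ tend to zero uniformly. Condition (R2) implies the same condition for $Y_A^0$, since $\|r_B^0\|\le2$. The lemma therefore gives the following, and the same with $B$ in place of $A$.

- (F1) If $N\|\Gamma_A^i\|^2\to0$ for both $i$, the $A$ regression passes with probability tending to $1-\alpha$.
- (F2) If $N\|\Gamma_A^i\|^2\to\infty$ for some $i$, it passes with probability tending to zero.
- (F3) If $n\|D^i\|^2\to0$ for both $i$, the Type I error tends to $\alpha$.
- (F4) If $n\|D^1\|^2\to\infty$ and $\|D^2-D^1\|=o(\|D^1\|)$, the Type I error tends to one.

### A.2 Certified test size

*Proof of Theorem 3(i).* The second part of (2) gives $\omega_{\mathcal P}(\varepsilon)\le\sqrt\varepsilon$, so $n_{\mathcal P}^*\ge\sqrt N$.

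Write $\omega=\omega_{\mathcal P}(N^{-1/2})$. By homogeneity, for all $f,g\in\mathcal H$ and $P\in\mathcal P$,
$$
\|\mathbb E_P[fg\,\phi]\|^2\le\omega^2\big(\|f\|^2+N\|T_Pf\|^2\big)\|g\|^2 .
$$
Let $(f_j)$ and $(g_l)$ be the coordinates of $\delta_A^i$ and $\delta_B^i$ in orthonormal bases of the output spaces. Then
$$
\|\delta_A^i\|^2=\sum_j\|f_j\|^2,\qquad\|\Gamma_A^i\|^2=\sum_j\|T_Pf_j\|^2,\qquad\|D^i\|^2=\sum_{j,l}\|\mathbb E[f_jg_l\,\phi]\|^2 .
$$
Summing the scalar inequality over $j$ and $l$ yields
$$
n\|D^i\|^2\le n\omega^2\big(\|\delta_A^i\|^2+N\|\Gamma_A^i\|^2\big)\|\delta_B^i\|^2. \tag{$*$}
$$
The same holds with $A$ and $B$ exchanged.

Now take a regular sequence with $\liminf\Pr(\text{accept})>0$. Any subsequence has a further subsequence along which all four quantities $N\|\Gamma_A^i\|^2,N\|\Gamma_B^i\|^2$ converge in $[0,\infty]$. By (F2), both limits are finite for at least one regression, say $A$. Since $n\omega^2=O(1)$ and $\|\delta_B^i\|\to0$, inequality $(*)$ gives $n\|D^i\|^2\to0$. Then (F3) applies. ∎

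*Proof of Theorem 3(ii).* Pass to a subsequence with $n\omega^2\to\infty$. Choose $P,f,g$ feasible in (1) with $\|\mathbb E_P[fg\,\phi]\|\ge\omega/2$.

In case (a), $\mathbb E\,k(C,\tilde C)^2=\|T_P\|_{\rm HS}^2$ is a constant, and it is positive because $\omega>0$.

In case (b), every function in $\mathcal H$ vanishes at infinity. Choose $c_0$ with $|f(c_0)|\le\min(N^{-1/2},\omega/4)$, and replace $P$ by its equal mixture with the point mass at $c_0$. We still have $\|T_Pf\|\le N^{-1/2}$, and now $\|\mathbb E_P[fg\,\phi]\|\ge\omega/8$ and $\mathbb E\,k(C,\tilde C)^2\ge1/4$.

In both cases put $\tau=\min\{1/2,(n\omega^2)^{-1/8}\}$, so that $\tau\to0$. Take the binary null with CMEs $\tau f$ and $\tau g$, and set all fits to zero. This sequence is regular, and
$$
N\|\Gamma_A^i\|^2\le\tau^2\to0,\qquad n\|D^i\|^2\ge\tau^4n\omega^2/64\to\infty .
$$
Apply (F1) and (F4). At indices outside the subsequence, use zero CMEs and zero fits, with the given design in case (a) and a point mass in case (b). ∎

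### A.3 The algebra criterion

*Proof of Theorem 4(i).* Convergence in $\mathcal H$ implies pointwise convergence, so multiplication by a fixed element has a closed graph and is bounded. By uniform boundedness, there is a $K$ with $\|gh\|\le K\|g\|\|h\|$ for all $g,h$. In (1) we then have $|\mathbb E[fgh]|=|\langle T_Pf,gh\rangle|\le K\varepsilon$. So $n^*(N)\ge N/K^2$, and Theorem 3(i) applies. ∎

*Proof of Theorem 4(ii).* Write $T=T_P$ and $R_\lambda=\lambda(T+\lambda)^{-1}$. Thus $R_\lambda f$ is the error of population ridge regression with target $f$. Continuity and full support make $T$ injective, so $R_\lambda f\to0$ as $\lambda\to0$ for every $f\in\mathcal H$. Also $\|R_\lambda\|_{\rm op}\le1$ and $\|TR_\lambda\|_{\rm op}\le\lambda$.

*Step 1: a product with unbounded ridge approximations.* Choose unit vectors $g_0,h\in\mathcal H$ with $u=g_0h\notin\mathcal H$, and put $u_\lambda=(T+\lambda)^{-1}\mathbb E[u\,\phi]$. We claim that $\|u_\lambda\|\to\infty$ as $\lambda\to0$.

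If not, $u_\lambda$ converges weakly to some $v\in\mathcal H$ along a sequence $\lambda\to0$, and $Tv=\mathbb E[u\,\phi]$. Then $u-v$ is orthogonal to $\mathcal H$ in $L^2(P)$, so $u=v$ almost everywhere by density. Both functions are continuous and $P$ has full support. Hence $u=v\in\mathcal H$, a contradiction.

*Step 2: a fixed pair of CMEs.* Pick $\lambda_j\le1/j$ with $\|u_{\lambda_j}\|\ge j^2$. Define bounded bilinear forms on $\mathcal H$ by
$$
L_j(f,g)=\lambda_j^{-1}\,\mathbb E\big[(R_{\lambda_j}f)(R_{1/j}\,g)\,h\big].
$$
The vector $g=(jT+1)g_0$ has norm at most $j+1$ and gives $L_j(f,g)=\langle f,u_{\lambda_j}\rangle$. So $\|L_j\|\to\infty$.

Apply the uniform boundedness principle in each argument in turn. It gives fixed $f,g$ such that $b_j=|L_j(f,g)|\to\infty$ along a subsequence. Rescale $f$ and $g$ to norm $1/2$, and take the binary null with these CMEs and design $P$.

*Step 3: the sample sizes.* Let $n=N=\lceil\lambda_j^{-2}/b_j\rceil$. Since $b_j\le1/\lambda_j$, we have $N\to\infty$. Moreover,
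$$
N\lambda_j^2\to0,\qquad N\lambda_j^2b_j^2\to\infty .
$$
Fit $\mu_A$ with ridge parameter $\lambda_j$ and $\mu_B$ with ridge parameter $1/j$. For fixed $j$, the law of large numbers shows that the errors converge in $\mathcal H$ to $R_{\lambda_j}f$ and $R_{1/j}\,g$ as the training sets grow. Choose the training sizes so that, with probability at least $1-1/j$, all four errors are within $\lambda_j$ of these limits.

Any sequence of fits in this event is regular and satisfies $\|\Gamma_A^i\|\le2\lambda_j$. It also satisfies $\|D^i-\bar D\|=O(\lambda_j)$, where $\bar D=\mathbb E[(R_{\lambda_j}f)(R_{1/j}\,g)\,\phi]$ has norm at least $\lambda_jb_j$. So (F1) and (F4) apply to every such sequence, and hence uniformly over the event. This proves the claim for kernel ridge regression.

To violate Definition 2, take such fits along a strictly increasing subsequence of these $N$, and exact fits at all other $N$. ∎

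*Proof of Proposition 5.* The kernel $e^{-a|c-c'|}$ has spectral density $K_d\,a\,(a^2+|\xi|^2)^{-(d+1)/2}$, where $K_d$ does not depend on $a$. The density for $a=2$ is at most twice the density for $a=1$. Hence $\iint k^2\,d\nu\,d\nu\le2\iint k\,d\nu\,d\nu$, and (2) gives $\omega(\varepsilon)^2\le2\varepsilon^2$. The bound $n^*(N)\le N$ was noted after Theorem 3. ∎

### A.4 The Gaussian kernel in fixed dimension

Let $\gamma$ be the standard normal density on $\mathbb R^d$. The Gaussian RKHS consists of the real functions
$$
g(x)=\int e^{iu\cdot x}\,G(u)\sqrt{\gamma(u)}\,du,\qquad\|g\|=\|G\|_{L^2}<\infty \tag{3}
$$
(Wendland, 2005, Theorem 10.12). With $\hat\nu(\xi)=\int e^{i\xi\cdot x}d\nu(x)$, the first two facts in (2) give
$$
\int|\hat\nu|^2\gamma=\|T_Pf\|^2\le\varepsilon^2,\qquad\sup|\hat\nu|\le\sqrt\varepsilon. \tag{4}
$$

*Proof of Theorem 6.* For small $\varepsilon$, define $W\ge1$ by $\varepsilon=W^{-1}e^{-W^2/2}$. We show that
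$$
\omega_d(\varepsilon)\asymp W^{-3/2}e^{-3W^2/8}=\varepsilon^{3/4}W^{-3/4}. \tag{5}
$$
Since $W^2\asymp\log(1/\varepsilon)$, this gives $n_d^*(N)\asymp(N\log N)^{3/4}$.

*Schur test.* Represent unit vectors $g,h$ by $G,H$ as in (3). Then
$$
\int gh\,d\nu=\iint G(u)H(v)\sqrt{\gamma(u)\gamma(v)}\;\hat\nu(u+v)\,du\,dv .
$$
The integral kernel is symmetric in $u$ and $v$. The Schur test therefore gives $|\int gh\,d\nu|\le\sup_uI(u)$, where
$$
I(u)=\int\sqrt{\gamma(u)\gamma(\xi-u)}\,|\hat\nu(\xi)|\,d\xi
=(2\pi)^{-d/2}\int|\hat\nu(\xi)|\,e^{-|\xi|^2/8}\,e^{-|\xi-2u|^2/8}\,d\xi .
$$

*The explicit bound.* Completing the square gives, for every $u$,
$$
\int\bigg(\frac{\sqrt{\gamma(u)\gamma(\xi-u)}}{\gamma(\xi)}\bigg)^{4/3}\gamma(\xi)\,d\xi=(2\pi)^{-d/2}\int e^{-|\xi-2u|^2/6}\,d\xi=3^{d/2}.
$$
By (4), $\int|\hat\nu|^4\gamma\le\varepsilon^3$. Hölder's inequality gives $I(u)\le3^{3d/8}\varepsilon^{3/4}$ for all $\varepsilon>0$. This is the second claim of the theorem.

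*Upper bound in (5).* The integral of $e^{-|\xi-y|^2/8}$ over a sphere $\{|\xi|=r\}$ is bounded by a constant that depends only on $d$. To see this, cover the sphere by the $2d$ pieces on which a given signed coordinate is largest. Each piece is a graph over the other coordinates with area element at most $\sqrt d$. Now integrate the Gaussian factor in those coordinates.

Split $I(u)$ at $|\xi|=W$ and use polar coordinates. By the second part of (4), the outer part is
$$
\lesssim\sqrt\varepsilon\int_W^\infty e^{-r^2/8}\,dr\lesssim\sqrt\varepsilon\;W^{-1}e^{-W^2/8}.
$$
By Cauchy–Schwarz and the first part of (4), the inner part is
$$
\lesssim\varepsilon\Big(\int_{|\xi|\le W}e^{|\xi|^2/4}e^{-|\xi-2u|^2/4}\,d\xi\Big)^{1/2}
\lesssim\varepsilon\Big(\int_0^We^{r^2/4}\,dr\Big)^{1/2}\lesssim\varepsilon\,W^{-1/2}e^{W^2/8}.
$$
Both final expressions equal $W^{-3/2}e^{-3W^2/8}$.

*Lower bound in (5).* By (6) below, $\omega_d\ge\omega_1$, so let $d=1$. For $0\le b\le W$ put $\psi_b(x)=e^{-x^2/(2W^2)}\cos(bx)$. This is the characteristic function of an equal mixture of $\mathcal N(\pm b,W^{-2})$. By (3),
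$$
\|\psi_b\|^2\lesssim W^2\int e^{-W^2s^2+(b+s)^2/2}\,ds\le W^2e^{b^2/2}\int e^{-W^2s^2/2+W|s|}\,ds\lesssim We^{b^2/2}.
$$
Take $P=\mathcal N(0,W^2)$, $f=a_1\psi_W$ and $g=h=a_2\psi_{W/2}$, where
$$
a_1=\eta\,W^{-1/2}e^{-W^2/4},\qquad a_2=\eta\,W^{-1/2}e^{-W^2/16}.
$$
All three norms are $\lesssim\eta$. For $d\nu=f\,dP$ we have $\hat\nu(\xi)=2^{-3/2}a_1\sum_\pm e^{-W^2(\xi\pm W)^2/4}$. Hence
$$
\|T_Pf\|^2\lesssim a_1^2\int e^{-W^2s^2/2-(W+s)^2/2}\,ds\lesssim a_1^2\,W^{-1}e^{-W^2/2}=\eta^2\varepsilon^2 .
$$
A small absolute constant $\eta$ thus makes the choice feasible in (1).

Finally, $\cos(Wx)\cos^2(Wx/2)=\frac14+\frac12\cos(Wx)+\frac14\cos(2Wx)$, and a centred Gaussian has a positive Fourier transform. Therefore
$$
\mathbb E[fgh]\ge\tfrac14a_1a_2^2\;\mathbb E\,e^{-3C^2/(2W^2)}=\tfrac18\eta^3\,W^{-3/2}e^{-3W^2/8}.\qquad∎
$$

### A.5 Normal design

*Proof of Theorem 7.* Constants here may depend on $\sigma$. Let $p$ be the density of $P$, and put $a=1/(4\sigma^2)$ and $b=\sqrt{a(a+1)}$, so that $t=a/b$. For $l=1,2$,
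$$
K_l(x,y):=\sqrt{p(x)}\,k(x,y)^l\sqrt{p(y)}\ \propto\ \exp\Big(-\frac a2(x+y)^2-\frac{a+l}2(x-y)^2\Big).
$$
Let $(h_j)_{j\ge0}$ be the orthonormal Hermite functions in $L^2(\mathbb R)$, scaled so that $h_0\propto e^{-bx^2}$. Mehler's formula states that, for $-1<z<1$,
$$
\sum_jz^jh_j(x)h_j(y)=\sqrt{\frac{2b}{\pi(1-z^2)}}\,\exp\Big(-\frac b2\Big[\frac{1-z}{1+z}(x+y)^2+\frac{1+z}{1-z}(x-y)^2\Big]\Big).
$$
At $z=\rho:=(1-t)/(1+t)$ this is proportional to $K_1$. We recover the known spectrum of $T_P$ (Rasmussen and Williams, 2006, Section 4.3.1). Its eigenvalues are $\lambda_j=(1-\rho)\rho^j$, and the functions $f_j=\sqrt{\lambda_j}\,h_j/\sqrt p$ form an orthonormal eigenbasis of $\mathcal H$.

Put $M_j=\mathbb E[f_j\,\phi\otimes\phi]$, so that $\mathbb E[f_jgh]=\langle g,M_jh\rangle$. Then $\|M_j\|_{\rm HS}^2=\lambda_j\tau_j$, where $\tau_j=\iint h_j(x)h_j(y)K_2(x,y)\,dx\,dy$. Integrating Mehler's formula against $K_2$ gives
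$$
\sum_j\tau_jz^j\ \propto\ \Big[\big(b(1-z)+a(1+z)\big)\big(b(1+z)+(a+2)(1-z)\big)\Big]^{-1/2}
\ \propto\ \big[(1-\rho z)(1-\rho_2z)\big]^{-1/2},
$$
where
$$
\rho_2=\frac{a+2-b}{a+2+b}=\rho\,\frac{2+t}{2-t}\in(\rho,1).
$$
The coefficient of $z^j$ in the last series lies between $\rho_2^j/(2j+1)$ and $\rho_2^j$, as one sees by replacing $\rho$ with $0$ and with $\rho_2$. Write $\vartheta=\vartheta_\sigma$. Its definition says that $\rho\rho_2=\rho^{2\vartheta}$, and so
$$
(j+1)^{-1/2}\lambda_j^\vartheta\lesssim\|M_j\|_{\rm HS}\lesssim\lambda_j^\vartheta .
$$

A feasible $f$ in (1) has $j$th coefficient at most $\min(1,\varepsilon/\lambda_j)$ in absolute value. Since $0<\vartheta<1$, summing two geometric series gives
$$
\omega_{\{P\}}(\varepsilon)\lesssim\sum_j\min(1,\varepsilon/\lambda_j)\,\lambda_j^\vartheta\lesssim\varepsilon^\vartheta.
$$

For the reverse bound, take $f=f_j$ for the least $j$ with $\lambda_j\le\varepsilon$. Let $\Pi$ project onto $f_0,\dots,f_{4j-1}$. Then $\|M_j(I-\Pi)\|_{\rm HS}\le\mathbb E\|(I-\Pi)\phi(C)\|\le\rho^{2j}$, and $M_j\Pi$ has rank at most $4j$. For small $\varepsilon$ it follows that
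$$
\omega_{\{P\}}(\varepsilon)\ge\|M_j\|_{\rm op}\ge\frac{\|M_j\|_{\rm HS}-\rho^{2j}}{\sqrt{4j}}\gtrsim\frac{\varepsilon^\vartheta}{\log(1/\varepsilon)}.\qquad∎
$$

### A.6 Growing dimension

*Proof of Theorem 8.* We allow real $N\ge1$, and also $d=0$, where the space is a point and $n_0^*(N)=N$.

*Step 1: the exponent exists.* The Gaussian RKHS on $\mathbb R^{d+d'}$ is the tensor product of those on $\mathbb R^d$ and $\mathbb R^{d'}$. Taking products of designs and of functions in (1) multiplies the norms, the constraint and the objective. Thus
$$
n^*_{d+d'}(NN')\le n_d^*(N)\,n_{d'}^*(N'). \tag{6}
$$
As $n_{d'}^*(1)=1$, the quantity $n_d^*(N)$ is non-increasing in $d$.

It follows that $\Lambda(x,y)=\log n^*_{\lfloor x\rfloor}(e^y)$ is subadditive on $[0,\infty)^2$. It satisfies $y/2\le\Lambda(x,y)\le y$. By Fekete's lemma, for $0<\kappa<\infty$ the limit
$$
\theta(\kappa)=\lim_{y\to\infty}\frac{\Lambda(\kappa y,y)}y=\inf_{y>0}\frac{\Lambda(\kappa y,y)}y
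$$
exists. It is non-increasing, and subadditivity makes it convex, hence continuous on $(0,\infty)$. Theorem 6 gives $\frac34(1-\kappa\log3)\le\theta(\kappa)\le\frac34$. So $\theta$ extends continuously by $\theta(0)=\frac34$.

*Step 2: an example on $d+1$ points.* Let $e_1,\dots,e_d$ be the coordinate vectors and put $q=e^{-1/2}$. Then $k(0,e_i)=q$ and $k(e_i,e_l)=q^2$ for $i\ne l$. Define
$$
v=\frac1d\sum_i\phi(e_i)-q\,\phi(0),\qquad s^2=\frac{1-q^2}d .
$$
Direct calculation gives $v(0)=0$ and $v(e_i)=\|v\|^2=s^2$. Let $P$ put mass $1/2$ at the origin and $1/(2d)$ at each $e_i$. Take
$$
f=\frac{1+q^2}{2s}\,v-\frac{qs}2\,\phi(0),\qquad g=h=\phi(0).
$$
Then $\|f\|^2=((1+q^2)^2+q^2s^2)/4<1$, while $f(0)=-qs/2$ and $f(e_i)=s/2$. Therefore $T_Pf=sv/4$, and
$$
\|T_Pf\|=\frac{s^2}4\le\frac1d,\qquad|\mathbb E[fgh]|=\frac{sq(1-q)}4\ge\frac1{25\sqrt d}.
$$
So $n_d^*(d^2)\le625\,d$.

Use this in dimension $\lceil\sqrt N\rceil$. Monotonicity in $d$ and $N$ then gives $n_d^*(N)\asymp\sqrt N$ for $d\ge\sqrt N$.

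Next use it in dimension $\lfloor\kappa\rfloor\ge2$, and take $y=2\log\lfloor\kappa\rfloor\ge1$ in the infimum of Step 1. This gives $\theta(\kappa)\le\frac12+\log25/\log\lfloor\kappa\rfloor$. So $\theta$ extends continuously by $\theta(\infty)=\frac12$.

*Step 3: the exponent exceeds $1/2$ for finite $\kappa$.* Let $d\le\kappa\log N$ and $\varepsilon=N^{-1/2}$, and let $\nu$ be as in (2). For $\operatorname{Re}w>0$ define the analytic function
$$
F(w)=\iint e^{-|x-y|^2/(2w)}\,d\nu(x)\,d\nu(y)=\Big(\frac w{2\pi}\Big)^{d/2}\int|\hat\nu(\xi)|^2e^{-w|\xi|^2/2}\,d\xi .
$$
The first expression and (2) give $|F|\le\varepsilon$ on the whole half-plane. The second expression and (4) give $|F(w)|\le|w|^{d/2}\varepsilon^2$ when $\operatorname{Re}w\ge1$.

Put $r=1/(4+4\kappa)$. On the disc $|w-(1+r)|\le r$, the latter bound is at most $e^{rd}\varepsilon^2\le\varepsilon^{3/2}$. Apply Hadamard's three-circles theorem with centre $1+r$, inner radius $r$, middle radius $\frac12+r$, and outer radius tending to $1+r$. It gives
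$$
F(\tfrac12)\le\varepsilon^{1+\zeta/2},\qquad
\zeta=\frac{\log\big((1+r)/(\frac12+r)\big)}{\log\big((1+r)/r\big)}\ge\frac{\log(5/3)}{\log(5+4\kappa)} .
$$
Now $F(\frac12)=\iint k^2\,d\nu\,d\nu$, so (2) yields $n_d^*(N)\ge N^{1/2+\zeta/4}$. As $\log(5/3)>\frac12$, the stated lower bound on $\theta$ holds for every finite $\kappa$.

*Step 4: conclusion.* A convex non-increasing function that is constant on an interval stays constant to its right. This is impossible here, since $\theta(\kappa)>\frac12$ for finite $\kappa$ and $\theta(\kappa)\to\frac12$. So $\theta$ is strictly decreasing.

Suppose $d/\log N\to\kappa$. For $0<\kappa<\infty$, monotonicity in $d$ and continuity of $\theta$ give $n_d^*(N)=N^{\theta(\kappa)+o(1)}$. For $\kappa=\infty$, combine monotonicity with $n_d^*\ge\sqrt N$. For $\kappa=0$, use $3^{-3d/4}N^{3/4}\le n_d^*\le n_1^*$ and Theorem 6. ∎

### A.7 The repairs

*Proof of Proposition 9.* We follow the subsequence argument for Theorem 3(i), replacing inequality $(*)$. We drop the index $i$.

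Under the first change, (F2) lets us assume that both $N\|\Gamma_A\|^2$ and $N\|\Gamma_B\|^2$ are bounded. In coordinates, $\mathbb E\|\delta_A(C)\|^2=\sum_j\langle f_j,T_Pf_j\rangle\le\|\delta_A\|\|\Gamma_A\|$, and likewise for $B$. By Cauchy–Schwarz,
$$
\|D\|^2\le\|\delta_A\|\,\|\delta_B\|\,\|\Gamma_A\|\,\|\Gamma_B\|=o(1/N).
$$

Under the second change, the check uses the feature map $\phi\otimes\phi$, so its mean is $\Gamma_A'=\mathbb E[\delta_A\otimes\phi\otimes\phi]$. By Lemma 10(b), we may assume that $N\|\Gamma_A'\|^2$ is bounded, exchanging $A$ and $B$ if needed. Write $\delta_B(c)=\Delta_B\phi(c)$. Applying $\Delta_B$ to the last factor of $\Gamma'_A$ gives $D$. Hence $\|D\|^2\le\|\delta_B\|^2\|\Gamma_A'\|^2=o(1/N)$.

In both cases (F3) applies to any $n=O(N)$.

For the converse, pass to a subsequence with $n/N\to\infty$ and put $\tau=(N/n)^{1/8}$. Take the binary null with $C=c$ almost surely, CMEs $\tau N^{-1/2}\phi(c)$ and $\tau\phi(c)$, and zero fits. By Pinsker's inequality, the law of the $N$ pairs $(A,C)$ is within $O(\tau)$ in total variation of the law under which the zero fit is exact. So the diagnostic passes with probability bounded away from zero. But $n\|D\|^2=\tau^4n/N\to\infty$, and (F4) applies. Use exact fits outside the subsequence. ∎
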